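\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Quantized Linear Maps Are Comparable to Independent Signs:\\
Two-Sided Bounds in Convex Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
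We prove that the signs of a correlated Gaussian vector dominate a multiple of
a vector of independent signs in convex order, even when the Gaussian vector
is singular. A two-sided comparison with dimension-free constants holds
exactly when the covariance of the \emph{output} is well conditioned.

In particular, for a typical square Gaussian matrix $W$ and a standard normal
vector $x$, the vector $\sgn(Wx)$ has the same expected size as independent
signs in every norm, up to absolute constants. If $W$ is $N\times n$ with
$n\le N\le n^{O(1)}$, the best constants in the comparison are of order
$\sqrt{n/N}$ and $\sqrt{N/n}$. After symmetrization, the lower bound holds
for every bounded or Lipschitz coordinate map that is not affine.
\end{abstract}

\section{Introduction: The Reverse Question}

Let $W$ be an $n\times n$ Gaussian matrix and let $x\sim\mathcal N(0,I_n)$.
Answering a question of Bombari, Zou and Vershynin~\cite{ZV} showed that for
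typical $W$ the vector $Y=\sgn(Wx)$ is subgaussian with an absolute constant.
In this sense $Y$ is not much more spread out than a vector $\eps$ of
independent signs. We ask whether it is \emph{as} spread out. For example, does
\[
\E_x\|\sgn(Wx)\|\ge c\,\E\|\eps\|
\]
hold for every norm, including norms chosen after seeing $W$?

The input has no such property: $Wx/\sqrt n$ has a marginal whose standard
deviation is of order $1/n$. If $W$ is tall, with $N\ge3n$ rows, then $Wx$
lies in a proper subspace, and $Y$ visits an exponentially small fraction of
$\{-1,1\}^N$~\cite{Cover}. The two devices of~\cite{ZV} do not help here.
Covariance splitting needs a lower bound on the spectrum, and row partitioning
uses the triangle inequality, which bounds norms from above. Nevertheless the
answer is yes, and for all convex functions.

\begin{itemize}
\item \textbf{Arbitrary covariance (Theorem~\ref{thm:main},
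Corollary~\ref{cor:kappa}):} The sign vector $Y$ of any centered Gaussian
vector lies between $c\,\eps/(\kappa\sqrt{\log2\kappa})$ and
$C\sqrt\kappa\,\eps$ in convex order, where $\kappa$ is the condition number
of $\Cov(Y)$. Both powers of $\kappa$ are optimal. The smallest eigenvalue of
the input covariance plays no role.

\item \textbf{The optimal constant (Theorem~\ref{thm:sharp},
Section~\ref{sec:application}):} If the input has polynomially small
correlations, the constants are of order $K^{-1/2}$ and $K^{1/2}$, where $K$
is the norm of its correlation matrix. This determines both constants for
Gaussian matrices with polynomially many rows.
\end{itemize}

The contribution of this note is the lower bounds. The upper bound is a short
combination of results in~\cite{CDP,BL,Tal,Liu,vH}. The lower estimates we
know of concern special test functions. For quadratic functions the question
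is about the smallest eigenvalue of a kernel matrix, which is routinely
bounded through Hadamard powers, as in~\cite[Section~4]{BELM}. The closest
work is that of Bubeck, Eldan, Lee and Mikulincer~\cite{BELM} on two-layer
networks. They approximately represent any labeling of well-separated points
as a combination of ReLU features, with total weight optimal up to logarithms.
That is a statement about the values a feature vector can take, while convex
order also controls their probabilities. Their construction is one source of
ours; see Remark~\ref{rem:credit}.

\section{Main Result: Comparison with Independent Signs}

The signs of a vector do not change when its coordinates are multiplied by
positive numbers. So we let $X\sim\mathcal N(0,R)$ in $\R^N$, $N\ge2$, where
$R$ has unit diagonal and may be singular. Put
\[
K=\|R\|_{\mathrm{op}}\ge1,\qquad \rho=\max_{i\ne j}|R_{ij}|,
\]
and note that $\sum_jR_{ij}^2=(R^2)_{ii}\le K$. Throughout, $\eps$ is uniform
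on $\{-1,1\}^N$, the vectors $X',X''$ are independent copies of $X$, and $Z$
is a standard normal variable. Functions of real variables act on vectors
coordinatewise. The constants $c,C>0$ are absolute unless stated otherwise.

\begin{definition}[Convex order]
For integrable random vectors $A,B$ in $\R^N$, write $A\preceq B$ if
$\E f(A)\le\E f(B)$ for every convex function $f:\R^N\to\R$.
\end{definition}

This order is transitive and is preserved by linear maps. Conditional
expectations of $A$ are dominated by $A$. The contraction principle says that
$\diag(a_i)\eps\preceq\diag(b_i)\eps$ if $|a_i|\le|b_i|$ for all $i$. Also,
if $B$ is symmetric and $A_l\preceq B$ for all $l$, then convexity gives
\begin{equation}\label{eq:combine}
\sum_lp_lA_l\preceq\Big(\sum_l|p_l|\Big)B\qquad\text{for all real }p_l,
\end{equation}
whatever the joint law of the $A_l$.

\begin{theorem}[Two-sided comparison]\label{thm:main}
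The vector $Y=\sgn(X)$ satisfies
\[
\frac{c\sqrt{1-\rho}}{K\sqrt{\log 2K}}\;\eps\ \preceq\ Y\ \preceq\ C\sqrt K\,\eps .
\]
\end{theorem}

Thus, when $K$ is bounded, the only obstruction to a lower bound is a
\emph{pair} of nearly equal or nearly opposite coordinates. Linear relations
among three or more coordinates of $X$ do no harm.

The proof uses two lemmas. The first combines the Bernoulli theorem with the
tensorization idea of Liu~\cite{Liu}, which van Handel~\cite{vH} used to prove
the Gaussian analogue; see also~\cite{WD} for convex order between Rademacher
series. We claim no novelty for it.

\begin{lemma}\label{lem:bernoulli}
There is an absolute constant $C_0\ge1$ with the following property. If
$\|V\|_\infty\le1$ almost surely and $\E e^{\ip tV}\le e^{\|t\|_2^2/2}$ for all
$t\in\R^N$, then $V\preceq C_0\eps$.
\end{lemma}

\begin{proof}
Let $T\subset\R^N$ be finite and $G\sim\mathcal N(0,I_N)$. The theorem of
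Bednorz and Lata{\l}a~\cite{BL} gives sets $T_1,T_2$ with $T\subset T_1+T_2$ and
\[
\sup_{t\in T_1}\|t\|_1+\E\sup_{t\in T_2}\ip tG\le C\,\E\max_{t\in T}\ip t\eps .
\]
Talagrand's comparison theorem~\cite{Tal} gives
$\E\sup_{T_2}\ip tV\le C\,\E\sup_{T_2}\ip tG$. Hence, in every dimension,
\begin{equation}\label{eq:BL}
\E\max_{t\in T}\ip tV\le\E\max_{t\in T}\ip t{C_0\eps}.
\end{equation}
By monotone convergence it suffices to test the order on
$f(v)=\max_{t\in T}(\ip tv-a_t)$. Let $t(v)$ be a measurable choice of
maximizer, put $\bar a=\E a_{t(V)}$, and fix $s>0$. Let $T^{(m)}$ consist of
the tuples $(t_1,\dots,t_m)\in T^m$ with $\sum_la_{t_l}\le m(\bar a+s)$.

The concatenation $(V_1,\dots,V_m)$ of independent copies of $V$ satisfies the
hypotheses of the lemma. Apply \eqref{eq:BL} to it and to $T^{(m)}$, and divide
by $m$. The right side is at most $\E f(C_0\eps)+\bar a+s$. By the law of large
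numbers, $(t(V_l))_{l\le m}\in T^{(m)}$ with probability tending to one. Since
$V$ is bounded, the lower limit of the left side is at least
$\E\ip{t(V)}V=\E f(V)+\bar a$. Now let $s\to0$.
\end{proof}

The second lemma rests on a coupling. Let $S=R^{1/2}$. Since $S^2=R$ and
$S-R/\sqrt K$ is positive semidefinite,
\begin{equation}\label{eq:S}
\sum_jS_{ij}^2=\sum_jS_{ji}^2=1,\qquad K^{-1/2}\le S_{ii}\le1 .
\end{equation}
Let $U$ be uniform on $[-1,1]^N$, let $h\sim\mathcal N(0,I_N)$, and let
$r_1,\dots,r_N$ be distributed as the length of a standard normal vector in
$\R^3$. Take all of these independent of each other and of $X$. Given a smooth
function $\chi:\R\to[-\frac12,\frac12]$, put $\omega=\sqrt{1-\chi^2}$ and define
\begin{equation}\label{eq:coupling}
g_j(y)=\chi(X_j)\,r_jy_j+\omega(X_j)\,h_j,\qquad \zeta(y)=Sg(y),
\qquad y\in[-1,1]^N .
\end{equation}
A coordinate of a uniform point of the sphere in $\R^3$ is uniform on
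$[-1,1]$, so the $r_jU_j$ are standard normal. Therefore $g(U)$ is standard
normal conditionally on $X$, and \emph{$\zeta(U)$ is an independent copy of
$X$}. Yet the pair $(X,\zeta(U))$ carries information about all $N$
coordinates of $U$, and a nonlinear function can extract it.

\begin{lemma}[Coupling criterion]\label{lem:criterion}
Let $\delta=1/(16C_0)$. Let $\Psi(x,z)$ be a smooth function on $\R^2$ of at
most linear growth, with $\partial_z\Psi$ bounded. Define
\[
M_{ij}(y)=\E\big[\partial_z\Psi(X_i,\zeta_i(y))\,\chi(X_j)\,r_j\big].
\]
Suppose there is $\beta\ne0$ such that, for all $i$ and all $y\in[-1,1]^N$,
\begin{equation}\label{eq:criterion}
|M_{ii}(y)-\beta|\le\delta|\beta|,\qquad
\Big(\sum_{j\ne i}M_{ij}(y)^2\Big)^{1/2}\le\delta|\beta|S_{ii}.
\end{equation}
Then
\[
\frac{|\beta|}{4\sqrt K}\,\eps\ \preceq\ \Psi(X,X')-\E\Psi(X,X').
\]
\end{lemma}

\begin{proof}
Define $F:[-1,1]^N\to\R^N$ by $F_i(y)=\E\Psi(X_i,\zeta_i(y))/(\beta S_{ii})$.
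By dominated convergence, $F$ is $C^1$ and
$\partial_jF_i=S_{ij}M_{ij}/(\beta S_{ii})$. The diagonal entries of the
Jacobian $DF$ are within $\delta$ of $1$. By Cauchy--Schwarz, its off-diagonal
part $J$ satisfies
\[
(Jv)_i^2\le\delta^2\sum_jS_{ij}^2v_j^2\qquad\text{for all }v\in\R^N .
\]
In view of \eqref{eq:S}, the matrix $DF-I$ has norm at most $2\delta$ both on
$\ell_\infty$ and on $\ell_2$.

Put $\bar F=F(U)-\E F(U)$ and $V=U-\bar F$. Then $\E V=0$, and the
$\ell_\infty$ bound gives $\|V\|_\infty\le4\delta$. By the $\ell_2$ bound,
$\ip tV$ is a $2\delta\|t\|_2$-Lipschitz function of $U$. Moreover, $U$ is the
image of a standard normal vector under the $1$-Lipschitz map $2\Phi-1$, where
$\Phi$ is the normal distribution function. Gaussian concentration now shows
that Lemma~\ref{lem:bernoulli} applies to $V/(4\delta)$. Since
$\E[U\mid\sgn U]=\frac12\sgn U$, we obtain
\[
V\preceq\eps/4\preceq U/2 .
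\]
As $U/2=(\bar F+V)/2$, every convex $f$ satisfies
\[
\E f(U/2)\le\tfrac12\E f(\bar F)+\tfrac12\E f(V)
\le\tfrac12\E f(\bar F)+\tfrac12\E f(U/2).
\]
Thus $\eps/4\preceq U/2\preceq\bar F$. Finally, $\beta\diag(S_{ii})F(U)$ is
the conditional expectation of $\Psi(X,\zeta(U))$ given $U$, and
$(X,\zeta(U))$ has the law of $(X,X')$. Hence
\[
\tfrac{\beta}{4}\diag(S_{ii})\,\eps\preceq\Psi(X,X')-\E\Psi(X,X'),
\]
and the contraction principle and \eqref{eq:S} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The upper bound.}
The Gaussian H\"older inequality of Chen, Dafnis and
Paouris~\cite[Theorem~1]{CDP} states that if $KI-R$ is positive semidefinite,
then $\E\prod_if_i(X_i)\le\prod_i(\E f_i(X_i)^K)^{1/K}$ for all measurable
$f_i\ge0$. Therefore
\[
\E e^{\ip tY}\le\prod_i\cosh(Kt_i)^{1/K}\le e^{K\|t\|_2^2/2},
\]
and Lemma~\ref{lem:bernoulli} applies to $Y/\sqrt K$.

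\medskip\noindent\emph{Step 2: Smoothing the sign.}
For the lower bound we may assume $\rho<1$. We only use that
$|R_{ij}|\le\rho$ for $i\ne j$, so we may also increase $\rho$ to ensure
$\rho\ge1/2$. Let $\alpha\in(0,1/2]$ be a small number, to be chosen at the
end; until then, no constant depends on it. Set
\[
\tau^2=\frac{1-\rho^2}{2\log(K/\alpha)}<1,\qquad
\eta=\frac{\alpha\tau}{\sqrt K}\le\frac\tau2,
\]
and define
\[
\psi(x)=\E\sgn\big(x+\sqrt{\tau^2-\eta^2}\,Z\big),\qquad
\Psi(x,z)=\psi(x+\eta z).
\]
The vector $\Psi(X,X')$ is a conditional expectation of
$\sgn(X+\eta X'+\sqrt{\tau^2-\eta^2}\,X'')$, which has the law of $Y$. So it
is centered and $\Psi(X,X')\preceq Y$. Since $\psi'$ is twice the density of
$\mathcal N(0,\tau^2-\eta^2)$, we have $|\psi''|\le C/\tau^2$ and
\[
q(x)\coloneqq\E\psi'(x+\eta Z)=\frac2\pi\int_0^\infty e^{-\tau^2s^2/2}\cos(sx)\,ds .
\]

\medskip\noindent\emph{Step 3: A localized function of high frequency.}
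Let
\[
\chi_0(x)=\tau\int_{1/\tau}^{2/\tau}\cos(tx)\,dt,\qquad
\chi=\tfrac14\big(\chi_0-\E\chi_0(Z)\big).
\]
Since $|\chi_0(x)|\le\min(1,2\tau/|x|)$, we have $|\chi|\le1/2$ and
$\E\chi(Z)^2\le C\tau$. For all $i,j$ and $s,t\ge0$,
\begin{equation}\label{eq:cos}
\Cov\big(\cos(sX_i),\cos(tX_j)\big)
=e^{-(s^2+t^2)/2}\big(\cosh(stR_{ij})-1\big)\ge0 .
\end{equation}
If $i=j$, $1/\tau\le t\le2/\tau$ and $t\le s\le t+1$, then \eqref{eq:cos} is
at least $c$, and $\tau s\le3$. Integrating over this region gives
\begin{equation}\label{eq:diag}
\E\,q(Z)\chi(Z)\ge c .
\end{equation}
If $i\ne j$, then
$\cosh(stR_{ij})-1\le(R_{ij}/\rho)^2(\cosh(st\rho)-1)\le4R_{ij}^2e^{st\rho}$.
For $t\ge1/\tau$ it follows that \eqref{eq:cos} is at most
\[
4R_{ij}^2\,e^{-(1-\rho^2)t^2/2}\,e^{-(s-\rho t)^2/2}
\le\frac{4\alpha}{K}R_{ij}^2\,e^{-(s-\rho t)^2/2}.
\]
Integrating in $s$ and then in $t$, we get
\begin{equation}\label{eq:offdiag}
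|\E\,q(X_i)\chi(X_j)|\le\frac{C\alpha}{K}R_{ij}^2,\qquad
|\E\,\chi(X_i)\chi(X_j)|\le\frac{C\alpha\tau}{K}R_{ij}^2\qquad(i\ne j).
\end{equation}
So the absolute row sums of the covariance matrix of $\chi(X)$ are at most
$C\tau$. Conditioning on the $r_j$, we conclude that
\begin{equation}\label{eq:bessel}
\Big\|\sum_ju_jr_j\chi(X_j)\Big\|_{L^2}\le C\sqrt\tau\,\|u\|_2
\qquad\text{for all }u\in\R^N .
\end{equation}

\medskip\noindent\emph{Step 4: Checking the criterion.}
Replacing $\zeta(y)$ by $Sh$ in the definition of $M_{ij}(y)$ gives
\[
M^0_{ij}=\eta\,(\E r_1)\,\E\,q(X_i)\chi(X_j).
\]
Let $\beta=M^0_{ii}$, which does not depend on $i$. By \eqref{eq:diag} and
\eqref{eq:offdiag},
\[
\beta\ge c\eta,\qquad
\Big(\sum_{j\ne i}(M^0_{ij})^2\Big)^{1/2}\le\frac{C\alpha\eta}{\sqrt K}.
\]
To estimate the effect of the replacement, write
\[
\zeta_i(y)-(Sh)_i=\sum_jS_{ij}y_jr_j\chi(X_j)+\sum_jS_{ij}\big(\omega(X_j)-1\big)h_j .
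\]
Both sums have $L^2$ norm at most $C\sqrt\tau$: the first by \eqref{eq:bessel},
the second because its terms are orthogonal and $|\omega-1|\le|\chi|$. For
every unit vector $u$, Cauchy--Schwarz and \eqref{eq:bessel} then give
\[
\Big|\sum_ju_j\big(M_{ij}(y)-M^0_{ij}\big)\Big|
\le\eta^2\|\psi''\|_\infty\cdot C\sqrt\tau\cdot C\sqrt\tau
\le\frac{C\eta^2}{\tau}=\frac{C\alpha\eta}{\sqrt K}.
\]
Hence the $i$-th row of $M(y)$ is within Euclidean distance
$C\alpha\beta/\sqrt K\le C\alpha\beta S_{ii}$ of $\beta e_i$. Thus
\eqref{eq:criterion} holds when $\alpha$ is a small enough absolute constant.
Lemma~\ref{lem:criterion} yields $(c\alpha\tau/K)\,\eps\preceq Y$, as required.
\end{proof}

The bound in~\cite{ZV} involves the condition number of the input covariance.
Theorem~\ref{thm:main} can be restated with that of the output.

\begin{corollary}\label{cor:kappa}
Let $Y=\sgn(X)$ and suppose that $\Cov(Y)$ has condition number
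$\kappa<\infty$. Then
\[
\frac{c}{\kappa\sqrt{\log2\kappa}}\;\eps\ \preceq\ Y\ \preceq\ C\sqrt\kappa\,\eps .
\]
Conversely, if $a\eps\preceq Y\preceq b\eps$ with $a,b>0$, then $\Cov(Y)$ has
condition number at most $(b/a)^2$.
\end{corollary}

\begin{proof}
The matrix $\Gamma=\Cov(Y)$ has entries $\frac2\pi\arcsin R_{ij}$. By the
power series of $\arcsin$ and the Schur product theorem, $\Gamma-\frac2\pi R$
is positive semidefinite. Looking also at a $2\times2$ principal submatrix,
we find
\begin{equation}\label{eq:Gamma}
\lambda_{\max}(\Gamma)\ge\frac2\pi K,\qquad
\lambda_{\min}(\Gamma)\le\frac2\pi\arccos\rho\le\sqrt{1-\rho}.
\end{equation}
Thus $K\le K/\sqrt{1-\rho}\le\pi\kappa/2$, and Theorem~\ref{thm:main} applies.
For the converse, test the order on the functions $v\mapsto\ip tv^2$.
\end{proof}

\begin{remark}[Both powers of $\kappa$ are optimal]
Let $N=2$ and $R_{12}=\rho$. Testing $a\eps\preceq Y$ on $|v_1-v_2|$ gives
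$a\le1-\Gamma_{12}\le\min(2/\kappa,\sqrt{1-\rho})$. So the factor
$\sqrt{1-\rho}$ in Theorem~\ref{thm:main} is optimal too. Next, let
$R_{ij}=1/2$ for all $i\ne j$. Then $\lambda_{\min}(\Gamma)=2/3$ and
$\kappa=1+N/2$, and $Y\preceq b\eps$ forces $b^2\ge2\kappa/3$.
\end{remark}

\section{Refinement: The Optimal Constant and General Nonlinearities}

In the last proof we made the nonlinear error small by taking $\eta$ of order
at most $K^{-1/2}$. We now cancel this error to high order, which allows a
constant $\eta$.

\begin{theorem}[Sharp lower bound]\label{thm:sharp}
Let $k\ge1$ be an integer such that $K\rho^k\le1/2$. Then
\[
\frac{c_k}{\sqrt K}\,\eps\ \preceq\ \sgn(X),
\]
where $c_k>0$ depends only on $k$. More generally, let $\phi:\R\to\R$ be
measurable and satisfy $|\phi(s)-\phi(t)|\le L(1+|s-t|)$ for some $L$ and all
$s,t$. If $\phi$ is not almost everywhere equal to an affine function, then
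\[
\frac{c_{k,\phi}}{\sqrt K}\,\eps\ \preceq\ \sigma\big(\phi(X)-\E\phi(X)\big),
\]
where $c_{k,\phi}>0$ and $\sigma$ is a single random sign independent of $X$.
\end{theorem}

The sign $\sigma$ has no effect on norms, and it can be dropped when $\phi$ is
odd. The class of maps includes all nonconstant bounded functions, rounding
to a grid, and the ReLU. For affine $\phi$ the conclusion fails whenever $R$
is singular.

\begin{proof}
It suffices to prove the second claim, and we may assume $\E\phi(Z)=0$. In
this proof, constants may depend on $k$ and $\phi$. They do not depend on a
parameter $\eta\in(0,1/2]$, which is chosen last.

Let $H_m$ be the orthonormal Hermite polynomials and
$\hat f(m)=\E f(Z)H_m(Z)$. We use the standard identities
\[
\E H_m(X_i)H_l(X_j)=R_{ij}^m\,\mathbf 1_{\{m=l\}},\qquad
\widehat{f'}(m)=\sqrt{m+1}\,\hat f(m+1),\qquad
T_\theta H_m=\theta^mH_m,
\]
where $T_\theta f(x)=\E f(\theta x+\sqrt{1-\theta^2}Z)$. Orthogonality of
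functions always refers to the standard Gaussian measure.

\medskip\noindent\emph{Step 1: Removing the low degrees.}
The range of the operator
\[
P=\prod_{m=0}^{k-1}\big(T_{1/2}-2^{-m}I\big)=\sum_{l=0}^kp_l\,T_{2^{-l}}
\]
is orthogonal to the polynomials of degree less than $k$. Put
$\psi(t)=\E\phi(t+\sqrt{3/4-\eta^2}\,Z)$, and let $\Psi(\cdot,z)$ be the image
under $P$ of the function $x\mapsto\psi(x/2+\eta z)$. Explicitly,
\[
\Psi(x,z)=\sum_{l=0}^kp_l\,
\E\phi\Big(2^{-l-1}x+\eta z+\sqrt{1-4^{-l-1}-\eta^2}\,Z\Big).
\]
Evaluated at $(X,X')$, each expectation in this sum is a conditional
expectation of a copy of $\phi(X)$. By symmetrization,
$\phi(X)\preceq\phi(X)-\phi(X')\preceq2\sigma\phi(X)$. So $\Psi(X,X')$ is
centered, and \eqref{eq:combine} gives
\begin{equation}\label{eq:Psi}
\Psi(X,X')\preceq C\sigma\phi(X).
\end{equation}

For $p\ge1$ and $s=\sqrt{3/4-\eta^2}$ we have
$\psi^{(p)}(t)=s^{-p}\sqrt{p!}\;\E[(\phi(t+sZ)-\phi(t))H_p(Z)]$, which is
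bounded uniformly in $t$ and $\eta$. Therefore $A=\eta^{-1}\partial_z\Psi$
satisfies $|\partial_z^pA|\le C\eta^p$ for $0\le p\le k$. Decompose
\[
A(x,z)=A_0(x)+B(x,z),\qquad A_0(x)=\E A(x,Z).
\]
Averaging over $z$ restores the variance $3/4$ in the definition of $\psi$, so
$A_0=2P\big[(T_{1/2}\phi)'\big]$ does not depend on $\eta$. The remainder
satisfies
\begin{equation}\label{eq:B}
|B(x,z)|\le C\eta(1+|z|),\qquad
|\partial_z^pB(x,z)|\le C\eta\quad(1\le p\le k).
\end{equation}
Moreover, for each $z$ and $0\le p\le k$, the function $\partial_z^pB(\cdot,z)$
is orthogonal to the polynomials of degree less than $k$.

\medskip\noindent\emph{Step 2: Choosing $\chi$.}
Since $\phi$ has at most linear growth and is not affine, it has infinitely
many nonzero Hermite coefficients. For $m\ge k$, the coefficient $\hat A_0(m)$
is a nonzero multiple of $\hat\phi(m+1)$. So we can fix $d=d(k,\phi)$ with
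\[
d\ge2k+2,\qquad 2^{-(d-1)/k}\le\delta/4,\qquad \hat A_0(d)\ne0 .
\]
As $\rho^k\le1/(2K)$ and $d-1\ge k$, this ensures $K\rho^{d-1}\le\delta/4$.

We approximate $H_d$ by a bounded function. The expansion
$e^{\mathrm isx+s^2/2}=\sum_m(\mathrm is)^mH_m(x)/\sqrt{m!}$ shows that the
finite difference
\[
f_s(x)=\operatorname{Re}\bigg[\frac1{\sqrt{d!}\,(\mathrm is)^d}
\sum_{l=0}^d(-1)^{d-l}\binom dl e^{\mathrm ilsx+l^2s^2/2}\bigg]
\]
has $\hat f_s(m)=0$ for $m<d$ and converges to $H_d$ in Gaussian $L^2$ as
$s\to0$. Fix a small $s>0$ and let $\chi$ be a positive multiple of $f_s$ with
$|\chi|\le1/2$. Then $\chi$ is a trigonometric polynomial depending only on
$k$ and $\phi$, and
\begin{equation}\label{eq:chi}
\hat\chi(m)=0\quad(m<d),\qquad
0<\sum_m|\hat A_0(m)\hat\chi(m)|\le2\Big|\sum_m\hat A_0(m)\hat\chi(m)\Big|.
\end{equation}

For $m\ge k+2$ we have $\sum_{j\ne i}|R_{ij}|^m\le K\rho^k\le1/2$, and so
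$\|\sum_ju_jH_m(X_j)\|_{L^2}\le2\|u\|_2$. By Gaussian hypercontractivity, the
$L^{k+1}$ norm of this polynomial of degree $m$ is at most $2k^{m/2}\|u\|_2$.
For $0\le p\le k$, the $m$-th Hermite coefficient of $\chi^{(p)}$ vanishes if
$m<k+2$, and is always at most $C^{m+1}/\sqrt{m!}$ in absolute value. Summing
over $m$ gives $\|\sum_ju_j\chi^{(p)}(X_j)\|_{L^{k+1}}\le C\|u\|_2$.
Consequently, for $0\le p\le k$ and $u\in\R^N$,
\begin{equation}\label{eq:moments}
\Big\|\sum_ju_jr_j\chi^{(p)}(X_j)\Big\|_{L^{k+1}}
+\Big\|\sum_ju_jh_j\omega^{(p)}(X_j)\Big\|_{L^{k+1}}\le C\|u\|_2 .
\end{equation}
For the first sum, condition on the $r_j$ and apply Minkowski's inequality to
$\sum_ju_j^2r_j^2$. The second sum is Gaussian conditionally on $X$, and
$\omega^{(p)}$ is bounded because $|\chi|\le1/2$.

\medskip\noindent\emph{Step 3: The main term.}
We have $M_{ij}(y)=M^0_{ij}+\eta E_{ij}(y)$, where
\[
M^0_{ij}=\eta\,(\E r_1)\sum_{m\ge d}\hat A_0(m)\hat\chi(m)R_{ij}^m,\qquad
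E_{ij}(y)=\E\big[B(X_i,\zeta_i(y))\,\chi(X_j)\,r_j\big].
\]
Let $\beta=M^0_{ii}$. By \eqref{eq:chi}, $|\beta|=c\eta$ and
$|M^0_{ij}|\le2|\beta||R_{ij}|^d$. Hence
\begin{equation}\label{eq:mainterm}
\Big(\sum_{j\ne i}(M^0_{ij})^2\Big)^{1/2}
\le2|\beta|\rho^{d-1}\sqrt K\le\frac{\delta|\beta|}{2\sqrt K}
\le\frac\delta2|\beta|S_{ii}.
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
|E_{ii}(y)|\le C\eta,\qquad
\Big(\sum_{j\ne i}E_{ij}(y)^2\Big)^{1/2}\le C\eta S_{ii}.
\end{equation}
The first bound follows from \eqref{eq:B}, since $\|\zeta_i(y)\|_{L^2}\le C$
by \eqref{eq:moments}.

\medskip\noindent\emph{Step 4: Cancellation in the remainder.}
Fix $i$, $y$, and a unit vector $u$ with $u_i=0$. Put
\[
Q=\sum_{j\ne i}u_jr_j\chi(X_j),\qquad
\xi=\sum_{j\ne i}S_{ij}g_j(y)=\zeta_i(y)-S_{ii}g_i(y).
\]
By \eqref{eq:B}, Cauchy--Schwarz and \eqref{eq:moments},
\begin{equation}\label{eq:dropdiag}
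\Big|\sum_ju_jE_{ij}(y)\Big|=\big|\E\,B(X_i,\zeta_i(y))\,Q\big|
\le\big|\E\,B(X_i,\xi)\,Q\big|+C\eta S_{ii}.
\end{equation}
The remaining expectation is small because $\xi$ and $Q$ vary slowly with
$X_i$, while $B$ is orthogonal to polynomials of low degree in $X_i$.

Write $X_j=R_{ij}X_i+\tilde X_j$, where $\tilde X$ is independent of $X_i$.
Define $\xi(t)$ and $Q(t)$ by substituting $R_{ij}t+\tilde X_j$ for each
$X_j$, $j\ne i$. These smooth random functions are independent of $X_i$, and
their values at $t=X_i$ are $\xi$ and $Q$. Differentiating $p$ times in $t$
multiplies the $j$-th coefficient by $R_{ij}^p$ and replaces $\chi,\omega$ by
$\chi^{(p)},\omega^{(p)}$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:slow}
\|\xi^{(p)}(X_i)\|_{L^{k+1}}+\|Q^{(p)}(X_i)\|_{L^{k+1}}\le C\rho^p,
\qquad0\le p\le k .
\end{equation}
Let $G(x,t)=B(x,\xi(t))\,Q(t)$. The chain rule and \eqref{eq:B} give
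$|\partial_t^kG(x,t)|\le C\eta\Lambda(t)$ for all $x$, where
\[
\Lambda=(1+|\xi|)\,|Q^{(k)}|+\sum|Q^{(p_0)}|\,|\xi^{(p_1)}|\cdots|\xi^{(p_l)}| .
\]
Here the sum is over $1\le l\le k$, $p_0\ge0$ and $p_1,\dots,p_l\ge1$ with
$p_0+\dots+p_l=k$. Each product has at most $k+1$ factors. H\"older's
inequality and \eqref{eq:slow} therefore yield $\E\Lambda(X_i)\le C\rho^k$.

Now condition on $(\tilde X,r,h)$ and expand in the second variable:
\[
G(x,x)=\sum_{p<k}\frac{x^p}{p!}\,\partial_t^pG(x,0)
+\int_0^x\frac{(x-t)^{k-1}}{(k-1)!}\,\partial_t^kG(x,t)\,dt .
\]
Each function $\partial_t^pG(\cdot,0)$ is a linear combination of the
functions $\partial_z^lB(\cdot,\xi(0))$, $l\le p$. By Step~1, the sum over
$p<k$ has Gaussian integral zero. For the last term we use Fubini's theorem
and the inequality $e^{-(|t|+v)^2/2}\le e^{-t^2/2}e^{-v^2/2}$ for $v\ge0$.
This gives
\[
\Big|\int_\R G(x,x)e^{-x^2/2}dx\Big|
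\le C\eta\int_\R\Lambda(t)\int_0^\infty v^{k-1}e^{-(|t|+v)^2/2}\,dv\,dt
\le C\eta\int_\R\Lambda(t)e^{-t^2/2}dt .
\]
Averaging over $(\tilde X,r,h)$, we arrive at
\[
\big|\E\,B(X_i,\xi)\,Q\big|\le C\eta\,\E\Lambda(X_i)\le C\eta\rho^k
\le C\eta/K\le C\eta S_{ii}.
\]
Insert this in \eqref{eq:dropdiag} and take the supremum over $u$ to obtain
\eqref{eq:goal}.

\medskip\noindent\emph{Step 5: Choosing $\eta$.}
Since $|\beta|=c\eta$, the bounds \eqref{eq:mainterm} and \eqref{eq:goal}
imply \eqref{eq:criterion} once $\eta=\eta(k,\phi)$ is small enough. The
theorem follows from Lemma~\ref{lem:criterion} and \eqref{eq:Psi}.
\end{proof}

\begin{remark}[What is not settled]
We do not know whether the factor $\sqrt{\log2\kappa}$ in
Corollary~\ref{cor:kappa} is needed, and we have not tracked how $c_k$ depends
on $k$. In particular, if $\rho$ is fixed and $K\to\infty$, the worst-case
lower constant is only located between the orders $1/(K\sqrt{\log K})$ and
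$1/\sqrt K$.
\end{remark}

\section{Application: Sign-Quantized Square and Tall Linear Maps}
\label{sec:application}

We return to the question of the introduction. Below, $x\sim\mathcal N(0,I_n)$
and $Y=\sgn(Wx)$. All comparisons refer to the law of $Y$ for fixed $W$.

\begin{corollary}\label{cor:gaussian}
Let $W$ be an $N\times n$ matrix with independent $\mathcal N(0,1)$ entries.
\begin{enumerate}
\item[(i)] If $N=n$, then with probability at least $1-Ce^{-cn}$,
\[
c\,\eps\preceq Y\preceq C\eps .
\]
\item[(ii)] If $n\le N\le n^\gamma$, then with probability at least
$1-C_\gamma e^{-c\sqrt n}$,
\[
c_\gamma\sqrt{n/N}\;\eps\ \preceq\ Y\ \preceq\ C\sqrt{N/n}\;\eps .
\]
\end{enumerate}
No matrix does better. If $W$ is any $N\times n$ matrix with nonzero rows and
$a\eps\preceq Y\preceq b\eps$ with $a,b\ge0$, then $a\le C\sqrt{n/N}$ and
$b\ge c\sqrt{N/n}$.
\end{corollary}

\begin{proof}
The correlation matrix $R$ of $Wx$ is the Gram matrix of the normalized rows
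of $W$. In (i) and (ii) we may assume that $n$ is large. With probability at
least $1-CNe^{-cn}$, every row has length at least $\sqrt n/2$ and
$\|W\|_{\mathrm{op}}\le C\sqrt N$, so that $K\le CN/n$. Also, a union bound
over pairs of rows gives $\mathbb P\{\rho>t\}\le N^2e^{-nt^2/2}$. See
\cite[Chapters~3 and~4]{HDP} for these estimates.

For (i), take $t=1/2$ and apply Theorem~\ref{thm:main}. For (ii), take
$t=n^{-1/4}$ and $k=\lceil4\gamma\rceil$. Then $K\rho^k\le C/n\le1/2$, so
Theorem~\ref{thm:sharp} gives the lower bound and Theorem~\ref{thm:main} the
upper bound.

Now let $W$ be arbitrary. Since $R$ has trace $N$ and rank at most $n$, we
have $K\ge N/n$. By \eqref{eq:Gamma},
$b^2\ge\lambda_{\max}(\Gamma)\ge2N/(\pi n)$. Next, let $T\subset\{-1,1\}^N$ be
the support of $Y$. Testing $a\eps\preceq Y$ on the distance to $\conv T$
shows that $a\eps\in\conv T$ always. Hence $aN\le\max_{t\in T}\ip t\eps$.
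Homogeneous halfspaces in $\R^n$ have VC dimension $n$, so Dudley's bound for
VC classes~\cite[Section~8.3]{HDP} gives
$\E\max_{t\in T}\ip t\eps\le C\sqrt{nN}$. Thus $a\le C\sqrt{n/N}$.
\end{proof}

One event for $W$ serves all convex functions at once, so estimates for
independent signs transfer to $Y$ in both directions.

\begin{corollary}
On the event in Corollary~\ref{cor:gaussian}(i), the following hold up to
absolute constants. For all vectors $v_1,\dots,v_n$ in any normed space, all
$p\ge1$, and all nonempty bounded sets $T\subset\R^n$,
\[
\Big(\E_x\Big\|\sum_iY_iv_i\Big\|^p\Big)^{1/p}
\asymp\Big(\E\Big\|\sum_i\eps_iv_i\Big\|^p\Big)^{1/p},
\qquad
\E_x\sup_{t\in T}\ip tY\asymp\E\sup_{t\in T}\ip t\eps .
\]
\end{corollary}

Indeed, the functions under the expectations are convex and positively
homogeneous. In particular, up to absolute constants, the dependent signs
$Y_i$ obey the Kahane--Khintchine inequality and the contraction principle in
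every normed space, and the suprema of their linear processes are described by
the Bednorz--Lata{\l}a theorem. By Strassen's theorem~\cite{Strassen}, the
lower bound also has a probabilistic form: $Y$ can be coupled with $n$
independent fair signs so that $\E[Y\mid\eps]=c\,\eps$.

\begin{remark}[Sources of the ideas]\label{rem:credit}
Smoothing the sign with an independent Gaussian part of its argument comes
from Barber and Kolar~\cite[Lemma~4.5]{BK} and is the main step in~\cite{ZV}.
Here that part is a multiple of a copy of $X$, so $R$ may be singular.
Perturbing a Gaussian weight vector by a sum of the data points, weighted by
the labels and by a Hermite polynomial of high degree, is the idea of the
harmonic network in~\cite{BELM}. The term $\chi(X_j)r_jy_j$ in
\eqref{eq:coupling} plays the same role. Removing low degrees by a polynomial
in the Ornstein--Uhlenbeck operators is a standard device. The new steps are
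the coupling \eqref{eq:coupling}, which keeps the perturbed input exactly
Gaussian, the absorption of the error in convex order in
Lemma~\ref{lem:criterion}, and the estimates that verify \eqref{eq:criterion}
uniformly in $y$.
\end{remark}

\end{document}
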